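# Optimal Safe Screening for Model Selection with L₁-Regularized L₂-SVM: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening accelerates model selection for sparse support vector machines (SVMs) by removing features that provably have zero weight. Many screening rules exist, but it has not been known how much work such a guarantee requires on typical data. This paper determines that amount, including the leading constant, when a few strong features are hidden among many Gaussian features. Work is measured by the number of inner products taken with each feature. The optimal cost of screening a whole regularization path is shown to be governed by the Kolmogorov width of the dual path, and this width is then computed. Suppose that there are $n$ samples and $m$ features, that the Gaussian features are pure noise, that a fraction $q$ of the samples are support vectors, and that the path ends with $k$ active features. Then the optimal number of passes over the data is asymptotically $\big(9k/(4\pi^4q\ln^2(m/k))\big)^{1/3}$. With slightly more passes, an algorithm that is safe on every data set retains only $\tilde O(k)$ features. With slightly fewer, no safe procedure can discard even one noise feature. By comparison, sequential ball and dome rules are shown to need about $\sqrt n$ passes. If a negligible failure probability is allowed, polylogarithmically many passes suffice.

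**Keywords:** Screening, sparse support vector machine, model selection, Kolmogorov width.

## 1 Introduction

The L₁-regularized SVM fits a classifier and selects features at the same time. Its regularization parameter $\lambda$ is chosen by comparing solutions along the regularization path. On high-dimensional data, much of the cost of this comparison goes into confirming that inactive features are really inactive.

Safe screening, introduced in [2], lowers this cost. Sequential rules enclose the next dual solution in a ball or a dome built from the previous one [3, 4, 5]. Zhao, Liu, and Cox [1] developed such a rule for the L₁-regularized L₂-SVM and tightened it with the nonnegativity of the dual variables. Strong rules [6] discard more features but are not safe. Homotopy methods [7, 8] produce the exact path and make one pass over the data at every breakpoint. Existing theory bounds the iterations needed to identify one active set [9] and the grid size needed for an approximate path [10]. For the Lasso, the exact path is exponentially long in the worst case [11] and polynomially long in a smoothed model [12], and exact tuning is NP-hard [13]. These results do not say how fast the best safe rule is.

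This paper answers that question for data that consist of a few strong features, Gaussian weak features, and Gaussian noise features. Let $p(\lambda)\,d\lambda$ be the number of features that enter the model in an interval $d\lambda$, and let $q$ be the fraction of support vectors. The main result, Theorem 4, shows that screening the whole path down to $\lambda_0$ takes

$$d^\star=\int_{\lambda_0}^{\infty}\Big(\frac{p(\lambda)}{3\pi^4q\lambda^2}\Big)^{1/3}d\lambda \tag{1}$$

inner products per feature, up to a factor $1+o(1)$. This is $k^{1/3}$ up to logarithmic factors, where $k\ll n$ is the final number of active features. A homotopy method makes about $k$ passes or more, and Theorem 5 shows that sequential rules such as the one in [1] need about $\sqrt n$. The gain comes from approximating the entire dual path by one linear subspace instead of covering it by many small regions.

Several tools are borrowed. Approximating a family of solutions by a subspace underlies reduced basis methods [14]. The adversary argument is standard in information-based complexity [15]. The randomized test adapts Gaussian norm estimation [16]. The analysis uses the leave-one-out technique [17] and Ismagilov's method for widths [18].

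## 2 L₁-Regularized L₂-SVM

Let $y\in\{-1,+1\}^n$ contain the labels. Let $f_j\in\mathbb R^n$, $j=1,\dots,m$, be the $j$th feature multiplied entrywise by $y$. The primal problem is

$$\min_{w,b}\ \tfrac12\Big\|\Big(\mathbf 1-\sum_jw_jf_j-by\Big)_+\Big\|^2+\lambda\|w\|_1 .$$

Its dual solution $\theta(\lambda)$ is the projection of $\mathbf 1/\lambda$ onto

$$\mathcal P=\{\theta\ge0:\ y^\top\theta=0,\ |f_j^\top\theta|\le1\text{ for all }j\}.$$

Every primal solution satisfies $\alpha:=\lambda\theta=(\mathbf 1-\sum_jw_jf_j-by)_+$, and $w_j=0$ whenever $|f_j^\top\theta|<1$ [1]. Let $\theta^{(j)}$ and $\alpha^{(j)}$ denote the solutions when feature $j$ is deleted.

**Proposition 1.** *(a) $\|\theta(\lambda)\|\le\sqrt n/\lambda$. As a function of $u=-\ln\lambda$, the path is piecewise smooth and $\|\dot\theta\|\le\|\theta\|$.*

*(b) $f_j^\top\theta$ equals $f_j^\top\theta^{(j)}$ clipped to $[-1,1]$. If $|f_j^\top\theta^{(j)}|>1$, then feature $j$ is active in every solution.*

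*Proof.* (a) The first bound holds because $0\in\mathcal P$. On each of finitely many intervals, $\theta$ is the projection of $\mathbf 1/\lambda$ onto a fixed affine space. Thus $\theta=\theta_0+P\mathbf 1/\lambda$ for an orthogonal projector $P$ with $P\theta_0=0$, and $\dot\theta=P\theta$.

(b) If $\theta^{(j)}$ is feasible, it equals $\theta$. Suppose $f_j^\top\theta^{(j)}>1$. If $f_j^\top\theta<1$, a short move from $\theta$ toward $\theta^{(j)}$ stays feasible and gets closer to $\mathbf 1/\lambda$, which is impossible. The negative case is symmetric. Finally, a solution with $w_j=0$ forces $\theta=\theta^{(j)}$. □

## 3 Optimal Safe Screening for L₁-Regularized L₂-SVM

### 3.1 Defining the Cost

A *screening procedure* receives the labels, the norms $\|f_j\|$, and a closed set $\Lambda\subseteq[1/n,n]$ of parameter values. It may adaptively perform two operations:

- *probe* feature $j$ with any vector $x$, and receive $f_j^\top x$;
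- *retain* feature $j$, and receive all of $f_j$.

Other computation is unrestricted and may be randomized. Features that are never retained are *discarded*. A *pass* is one probe of every feature. The procedure is *safe* if, for every data set and every outcome of its random choices, deleting the discarded features leaves $\theta(\lambda)$ unchanged for all $\lambda\in\Lambda$.

Ball tests, dome tests, the optimality checks of working-set solvers, and homotopy methods all have this form. The orthant refinement of [1] reads individual coordinates and is treated in Theorem 5.

The central quantity is the inverse of the Kolmogorov width of the dual path:

$$d(\delta)=\min\{\dim V:\ V\text{ a linear subspace},\ \operatorname{dist}(\theta(\lambda),V)\le\delta\text{ for all }\lambda\in\Lambda\}.$$

Throughout, $n\to\infty$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean that $|a|\le(\ln n)^Cb$ for a constant $C$. A quantity is *negligible* if it is eventually smaller than every negative power of $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Polynomially many such events, with uniform bounds, are intersected without comment.

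**Data model.** Fix a small $c>0$, and let $n^{1+c}\le m\le n^{1/c}$. The labels are arbitrary. There are $s\lesssim1$ *strong* features, which are arbitrary fixed vectors of norm at most $\sqrt n$. The remaining *Gaussian* features are independent, with

$$f_j\sim N(\mu_j\mathbf 1/n,\ \mathrm{Id}/n),\qquad|\mu_j|\le\ln n.$$

At most $mn^{-c}$ of them have $\mu_j\ne0$ and are called *weak*, as in the rare and weak model of [19]. The others are *noise*. The procedure is not told which features are of which type. If $x$ is independent of a Gaussian feature $f_j$, then w.o.p.

$$\|f_j\|=1+o(1),\qquad|f_j^\top x|\le2\|x\|\ln n/\sqrt n. \tag{2}$$

The following bound is a form of Gluskin's theorem [20].

**Lemma 1.** *W.o.p., every $\theta\in\mathcal P$ satisfies $\|\theta\|^2=O(n/\ln n)$. This remains true when any one feature is deleted.*

*Proof.* For a fixed unit vector $x$, the probability that $m/2$ given noise features all satisfy $\sqrt n|f_j^\top x|\le\sqrt{c\ln n}$ is at most $\exp(-n^{1+c/3})$. Take a union bound over a $1/n$-net of the sphere of size at most $(3n)^n$. It gives $\max_j|f_j^\top x|\ge\frac12\sqrt{c\ln n/n}$ for all unit $x$. □

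### 3.2 Computing the Lower Bound

**Theorem 1.** *Fix $\varepsilon>0$ and any safe procedure. In the data model, w.o.p. every discarded noise feature has been probed at least $d(1+\varepsilon)$ times.*

*Proof.* Let noise feature $j$ be discarded, and let $V$ be the span of its probes. Replace $f_j$ by any $f'$ with the same norm and the same projection on $V$. The procedure receives the same answers and retains the same features. Safety therefore implies $|f'^\top\theta(\lambda)|\le1$ on $\Lambda$. The component of $f'$ orthogonal to $V$ can be aligned with that of $\pm\theta(\lambda)$, so

$$\|f_j-P_Vf_j\|\operatorname{dist}(\theta(\lambda),V)\le1\qquad\text{for all }\lambda\in\Lambda. \tag{3}$$

By Proposition 1 and Lemma 1, the path has length $\tilde O(\sqrt n)$, and hence $d(1)\lesssim\sqrt n$. It thus suffices to consider $\dim V\le n^{2/3}$.

Condition on the random choices, the other features, and $\|f_j\|$. Orthonormalize the probes of feature $j$ in order, and pad them to $\lfloor n^{2/3}\rfloor$ vectors if necessary. By rotational invariance, the answers have the law of the first coordinates of a uniform point on a sphere, even though the probes are adaptive. Hence $\|P_Vf_j\|=o(1)$ w.o.p., and Eq. (3) gives $\dim V\ge d(1+\varepsilon)$. □

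### 3.3 The Screening Algorithm

Probing $f$ with a basis of $V$ reveals $P_Vf$. By the Cauchy–Schwarz inequality, $|f^\top\theta(\lambda)|<1$ holds on all of $\Lambda$ if

$$\sup_{\lambda\in\Lambda}\Big\{|(P_Vf)^\top\theta(\lambda)|+\|f\|\operatorname{dist}(\theta(\lambda),V)\Big\}<1. \tag{4}$$

Algorithm 1 first finds the path by combining a strong-rule threshold with a randomized check. It then certifies the path by Eq. (4). Here $\mathcal L$ is the list of retained features, $\theta_{\mathcal L}$ is the path computed from them alone, and $\eta=\ln^{-2}m$.

**Algorithm 1.** Subspace screening with accuracy $\varepsilon\in(0,1)$.

*Stage 1.* Set $\mathcal L=\emptyset$. Split the range $-\ln n\le u\le-\ln\min\Lambda$ into the least number $N$ of equal cells of length $\rho\le\ln^{-5}m$. For each cell $[u_i,u_{i+1}]$ in order, repeat the following round until it retains nothing.

1. Compute $\theta_{\mathcal L}$ on the cell.
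2. Draw $\lceil\ln^2m\rceil$ independent centered Gaussian vectors $\xi$ with covariance $\rho\int_{u_i}^{u_{i+1}}\dot\theta_{\mathcal L}\dot\theta_{\mathcal L}^\top\,du$.
3. Retain every feature with $|f^\top\theta_{\mathcal L}(u_i)|\ge1-2\eta$, or with $|f^\top\xi|\ge\eta/2$ for some $\xi$.

*Stage 2.* Fix the resulting path $\theta_{\mathcal L}$.

4. Compute subspaces $V_1$ and $V_2$ that attain $d(1-\varepsilon)$ and $d(\eta/4)$ for this path.
5. Test each remaining feature by Eq. (4) with $V_1$. If it fails, test it with $V_2$. If it fails again, retain it.
6. If the path violates the constraint of a feature retained in Step 5, retain all features.

Let $\bar k$ be the supremum, over $\lambda\ge\min\Lambda$, of the expected number of active features in a sparsest solution. By Carathéodory's theorem, $\bar k\le n$.

**Theorem 2.** *(a) Algorithm 1 is safe. On every data set, Stage 1 alone finds the exact path with probability at least $1-m(N+m)2^{-\ln^2m}$.*

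*(b) In the data model, the following holds with probability $1-o(1)$, for some $c'=c'(c,\varepsilon)>0$. Stage 1 makes $\tilde O(1)$ passes. Stage 2 makes at most $m\,[\,d(1-\varepsilon)+n^{-c'}d(\eta/4)\,]$ probes. Only $\tilde O(\bar k+1)$ features are retained.*

*Proof.* (a) Safety follows from Eq. (4) and Step 6. On a cell, the Cauchy–Schwarz inequality gives

$$|f^\top(\theta_{\mathcal L}(u)-\theta_{\mathcal L}(u_i))|^2\le\operatorname{Var}(f^\top\xi).$$

If this variance exceeds $\eta^2$, the feature escapes Step 3 with probability at most $2^{-\ln^2m}$. There are at most $N+m$ rounds. So, with the stated probability, every unretained feature satisfies

$$|f^\top\theta_{\mathcal L}(u)|\le1-\eta \tag{5}$$

throughout each finished cell. Then $\theta_{\mathcal L}=\theta$ on that cell.

(b) *Stage 1.* Couple the run with a run on the data without Gaussian feature $j$. The two agree until $j$ is retained. In the second run, the vectors $\xi$ are independent of $f_j$. By part (a), Proposition 1, and Lemma 1, they satisfy $\|\xi\|\le\rho\sqrt n\ln n$ w.o.p. Eq. (2) gives $|f_j^\top\xi|<\eta/2$. So w.o.p. the second condition of Step 3 never applies to a Gaussian feature.

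The vector $\theta_{\mathcal L}(u_i)$ is exact when a cell begins. For the first cell this follows from $\|\theta_{\mathcal L}\|\le n^{-1/2}$ at $\lambda=n$. The first condition of Step 3 therefore applies only in the first round of a cell, and there are at most $2N+s\lesssim1$ rounds.

*Retained features.* A Gaussian feature retained in cell $i$ satisfies $|Z|\ge1-2\eta$, where $Z=f_j^\top\theta^{(j)}(u_i)$. Given the other features, $Z$ is Gaussian with some standard deviation $\varsigma$ and a mean of size at most $\varsigma\ln n$. If $\varsigma<1/(3\ln m)$, the event is negligible. Otherwise $\pm1$ lie within $4\ln m$ standard deviations of the mean, and $2\eta$ is at most $6/\ln m$ standard deviations. In that case

$$\Pr(|Z|\ge1-2\eta)=O(\Pr(|Z|>1)).$$

By Proposition 1(b), Stage 1 retains $O(N\bar k+s+1)$ features in expectation. Markov's inequality gives the stated bound. By Eq. (5), any remaining feature with $\|f\|<2$ passes the test with $V_2$, because the left side of Eq. (4) is at most $1-\eta+\|f\|\eta/2$. So Stage 2 adds at most $s$ features.

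*Stage 2.* If noise feature $j$ remains after Stage 1, the path and $V_1$ are those obtained from $\theta^{(j)}$, which is independent of $f_j$. Each $f_j^\top P_{V_1}\theta^{(j)}(u_i)$ has variance $O(1/\ln n)$. All of them are therefore below $\varepsilon/3$ in size with probability $1-n^{-\Omega(1)}$. By Minkowski's inequality, the integral of $|f_j^\top P_{V_1}\dot\theta^{(j)}|$ over a cell has $L^a$ norm $O(\rho\sqrt a)$ for all $a\ge1$, so it is $o(1)$ w.o.p. Hence feature $j$ fails the test with $V_1$ with probability $n^{-\Omega(1)}$. Markov's inequality and the bound on the number of weak features finish the proof. □

If features that fail the test with $V_1$ are simply retained, only $o(m)$ features are kept and the term $d(\eta/4)$ disappears. Theorems 1 and 2 therefore place the optimal cost per feature of discarding almost all features between $(1-o(1))\,d(1+\varepsilon)$ and $d(1-\varepsilon)+\tilde O(1)$. This holds for arbitrary strong features, and for grids as well as intervals.

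The probes dominate the arithmetic spent on each discarded feature. Indeed, Eq. (4) can be checked on an $n^{-1/4}$-net of the path, which has $\tilde O(n^{3/4})$ points, after adding $n^{-1/4}\|f\|$ to its left side. All other computation uses retained features only.

A nearly optimal subspace can be found by semidefinite programming. Minimize $\operatorname{tr}A$ subject to $0\preceq A\preceq\mathrm{Id}$ and $\theta^\top(\mathrm{Id}-A)\theta\le\delta^2/2$ on the net. The eigenvectors with eigenvalue at least $1/2$ span a subspace of dimension at most $2d(\delta/\sqrt2)$ that is within $\delta$ of every net point.

## 4 Asymptotic Study

This section computes $d(\delta)$.

### 4.1 Setup

Let the columns of $B$ be the strong features and $y/\sqrt n$. Let $\beta^\circ$ minimize $\|(\mathbf 1-B\beta)_+\|^2$, and define

$$r^\circ=\mathbf 1-B\beta^\circ,\quad\alpha^\circ=r^\circ_+,\quad I=\{i:r_i^\circ>0\},\quad q=\frac{|I|}n,\quad\sigma=\frac{\|\alpha^\circ\|}{\sqrt n}\le1.$$

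Let $D_M$ denote the projector onto the coordinates in a set $M$. The strong features are assumed to be regular:

- **(R1)** The rows of $B$ have norm $\tilde O(n^{-1/2})$, and $\|\alpha^\circ\|_\infty\lesssim1$.
- **(R2)** $q$, $\sigma$, and the least eigenvalue of $B^\top D_IB$ are at least $c$.
- **(R3)** $\#\{i:|r_i^\circ|\le a\}\lesssim na$ for all $a\ge n^{-1/2}$.

These conditions say that the classes overlap and that samples do not accumulate on the margin. For $s=0$ they hold with $q=1$, for small enough $c$, whenever each class has a constant share of the samples.

Optimality of $\beta^\circ$ gives $B^\top\alpha^\circ=0$, and hence $\mathbf 1^\top\alpha^\circ=n\sigma^2$. So the scores $z_j=f_j^\top\alpha^\circ$ of the Gaussian features are independent $N(\sigma^2\mu_j,\sigma^2)$ variables. Let $p_j$ be the density of $|z_j|$, and let $p=\sum_jp_j$. This is the function in Eq. (1). On $[0,\ln^2n]$,

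$$|(\ln p_j)'|\lesssim1. \tag{6}$$

Take $\Lambda=[\lambda_0,n]$, and assume that

$$k:=\int_{\lambda_0}^\infty p(\lambda)\,d\lambda\quad\text{satisfies}\quad n^c\le k\le n^{1-c}.$$

Then $1\le\lambda_0\le2\ln n$, and w.o.p. all $|z_j|\le2\ln n$. Set

$$\lambda_1=3\ln n,\qquad h=\sqrt{k/n},\qquad\omega=n^{c/100}.$$

Thus $h\le\omega^{-50}$ and $k\ge\omega^{100}$.

### 4.2 Localizing the Solution

Write a primal solution as $v=(\beta,w)$, where $\beta$ weights $B$ and $w$ weights the Gaussian features. Let $v^\circ=(\beta^\circ,0)$. For $\lambda_*\in\{\lambda_0,\lambda_1\}$, define

$$\kappa=1+\int_{\lambda_*}^\infty p,\qquad W=\{j:|z_j|\ge\lambda_*-1/\omega\},\qquad X=[B\ \ F_W],\qquad G=X^\top D_IX,$$

where $F_W$ has columns $f_j$, $j\in W$.

**Lemma 2.** *W.o.p., $|W|\lesssim\kappa$, and for all sets $M$ of samples,*

$$\|G-\operatorname{diag}(B^\top D_IB,\ q\,\mathrm{Id})\|\lesssim\sqrt{\kappa/n},\qquad\|D_MX\|^2\lesssim(|M|+\kappa)/n. \tag{7}$$

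*Moreover, for $\lambda,\lambda'\in[\lambda_*,\sqrt{n/\kappa}/\omega]$, the solution is unique, $w$ is supported in $W$, and*

$$\|v-v^\circ\|\lesssim\lambda\sqrt\kappa,\qquad\|v(\lambda)-v(\lambda')\|\lesssim\sqrt\kappa\,|\lambda-\lambda'|,\qquad\|\beta-\beta^\circ\|\lesssim\|w\|+\lambda. \tag{8}$$

*The statements about the solution also hold when one sample or one Gaussian feature is deleted.*

Since $\|X\|\lesssim1$, the first two bounds in Eq. (8) carry over to $\alpha$.

*Proof.* The size of $W$ follows from Eq. (6) and the Chernoff bound. Let $g_j$ be obtained from $f_j-\mathbb Ef_j$ by resampling its component along $\alpha^\circ$. The $g_j$ are independent $N(0,\mathrm{Id}/n)$ vectors, independent of all scores, and $\|f_j-g_j\|\lesssim n^{-1/2}$.

The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ [21]. Apply this to $(g_j)_{j\in W}$, with a union bound over the at most $n^{|M|}$ sets of each size. Together with (R1), this gives Eq. (7).

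First restrict the problem to the columns of $X$. Consider the ball $\|v-v^\circ\|\le\sqrt{n/\omega}$. By (R3) with $a=\omega^{-1/3}$, the set of positive residuals at any point of this ball differs from $I$ in at most

$$\tilde O\big(na+n/(\omega a^2)\big)=\tilde O(n\omega^{-1/3})$$

samples. By Eq. (7), every Hessian of the piecewise quadratic loss on the ball is within $o(1)$ of $G$. The loss is therefore $c/2$-strongly convex there.

The gradient of the loss at $v^\circ$ is $-(0,z_W)$, which has norm $\tilde O(\sqrt\kappa)$. The penalty is $\tilde O(\lambda\sqrt\kappa)$-Lipschitz. So the minimizer over the ball lies within $\tilde O(\lambda\sqrt\kappa)$ of $v^\circ$. It is interior, and hence it is the unique global minimizer of the restricted problem. Adding the optimality inequalities for $\lambda$ and $\lambda'$ gives the second bound in Eq. (8). The third follows by minimizing over $\beta$ with $w$ fixed, because the gradient in $\beta$ at $(\beta^\circ,w)$ is $\tilde O(\|w\|+1)$.

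Deleting a feature restricts these arguments to a subspace. Deleting sample $i$, with the convention $\alpha_i=0$, changes the Hessians by $o(1)$ and the gradient at $v^\circ$ by $\tilde O(1)$. The bounds are unaffected.

For $j\notin W$, the vector $g_j$ is independent of the restricted solution given the scores. Gaussian tail bounds on a grid of mesh $n^{-2}$, together with the Lipschitz bound, give

$$|f_j^\top\alpha|\le|z_j|+\tilde O\big(\lambda\sqrt{\kappa/n}\big)<\lambda$$

throughout the range. The restricted solution is therefore the unique solution of the full problem. □

From now on $\lambda_*=\lambda_0$ and $\lambda\in[\lambda_0,\lambda_1]$, unless stated otherwise. Let $r=\mathbf 1-Xv$ and $\gamma_j(\lambda)=f_j^\top\alpha^{(j)}(\lambda)$. Let $\tilde r_i(\lambda)$ be the residual of sample $i$ under the model trained without it.

**Lemma 3.** *W.o.p., the following hold for all samples $i$, Gaussian features $j$, and $\lambda,\lambda'$.*

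*(a) $r_i$ has the sign of $\tilde r_i$, and $|r_i|\le|\tilde r_i|$.*

*(b) $|\gamma_j-z_j|\lesssim h$ and $|\tilde r_i-r_i^\circ|\lesssim h$. Between $\lambda$ and $\lambda'$, both $\gamma_j$ and $\tilde r_i$ change by $\tilde O(h(|\lambda-\lambda'|+1/n))$.*

*In addition, for fixed $\lambda$ and $a>0$,*

$$\mathbb E\,\#\{i:|\tilde r_i(\lambda)|\le a\}\lesssim na+\sqrt n. \tag{9}$$

*Proof.* (a) If either residual is nonpositive, the loss of sample $i$ has zero gradient at the corresponding solution. The two solutions then coincide by uniqueness. If both are positive, comparing the two objectives gives $r_i\le\tilde r_i$.

(b) The path $\alpha^{(j)}$ is independent of $f_j$. Apply Eq. (2) to $\alpha^{(j)}-\alpha^\circ$ and to the increments of $\alpha^{(j)}$ on a grid of mesh $n^{-2}$. Then use Eq. (8), which also controls the points between grid values. The same argument applies to $\tilde r_i$, because the model trained without sample $i$ is independent of the $i$th coordinates of the features. The means contribute $\tilde O(\sqrt k\|w\|/n)$ for a vector $w$ with $\tilde O(k)$ nonzero entries, and (R1) handles $\beta$.

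For Eq. (9), condition on the other samples. Then $\tilde r_i$ is Gaussian with standard deviation $\varsigma=\|w\|/\sqrt n$, where $w$ is trained without sample $i$. By the third bound in Eq. (8), its mean is within $\tilde O(\varsigma+n^{-1/2})$ of $r_i^\circ$. Suppose $|r_i^\circ|$ exceeds a large polylogarithmic multiple of $a+n^{-1/2}$. Then either the event $|\tilde r_i|\le a$ is negligible, or $\varsigma\gtrsim|r_i^\circ|$ and its probability is $\tilde O(a/|r_i^\circ|)$. Sum over dyadic ranges of $|r_i^\circ|$ using (R3), which also bounds the number of remaining samples. □

In particular, $(1+o(1))k$ features are active at $\lambda_0$, by Proposition 1(b).

### 4.3 Locating the Entry Points

If $|\gamma_j(\lambda)|=\lambda$ has a root in $[\lambda_0,\lambda_1]$, choose one, call it the *entry point* of feature $j$, and denote it by $\tau_j$. Otherwise set $\tau_j=\lambda_0$. In that case $|\gamma_j(\lambda)|<\lambda$ throughout. Only features in $W$ have entry points, and none is within distance $1$ of $\lambda_1$. For an entry point, Lemma 3(b) gives

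$$\lambda-|\gamma_j(\lambda)|=(1+\tilde O(h))(\lambda-\tau_j)+\tilde O(h/n). \tag{10}$$

**Lemma 4.** *Let $k^{-2/3}/2\le\Delta_0\le k^{-2/3}$. For each interval $(\lambda-\Delta_0,\lambda]\subseteq[\lambda_0,\lambda_1]$, w.o.p. the number of entry points in it is $(1+o(1))p(\lambda)\Delta_0+\tilde O(1)$, uniformly in $\lambda$.*

*Proof.* Call $\lambda-|f_j^\top\alpha(\lambda)|$ the slack of feature $j$. By Proposition 1(b), it equals $(\lambda-|\gamma_j(\lambda)|)_+$. By Lemma 3(b), a feature whose slack at $\lambda$ lies in $[\Delta_0/\omega,(1-1/\omega)\Delta_0]$ enters in the interval. Conversely, a feature that enters in the interval has slack in $(0,(1+1/\omega)\Delta_0]$ at $\lambda+2/n$. It therefore suffices to prove the following. For fixed $\lambda$ and an interval $A\subseteq(0,2\Delta_0]$, the number of slacks in $A$ is $(1+o(1))p(\lambda)|A|+\tilde O(1)$.

Let $S$ be the set of Gaussian features with zero slack. The event $S=S_0$ says exactly that the solution built from $B$ and $S_0$ has zero slack on $S_0$ and positive slack on all other Gaussian features. Hence, given $S$ and $(f_j)_{j\in S}$, the vector $\alpha$ is fixed. The other features are then independent, and each is conditioned only on having positive slack.

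Since $\|\alpha-\alpha^\circ\|\lesssim\sqrt k$, the unconditioned density of $|f_j^\top\alpha|$ for this fixed $\alpha$ is $(1+\tilde O(h))p_j$ on $[0,\lambda_1]$. By Eq. (6), a feature $j\notin S$ thus has slack in $A$ with conditional probability $(1+o(1))\pi_j$, where

$$\pi_j=\frac{|A|\,p_j(\lambda)}{\Pr(|z_j|<\lambda)}\lesssim\Delta_0 .$$

By the Chernoff bound, the count is $(1+o(1))\sum_{j\notin S}\pi_j+\tilde O(1)$.

By Lemma 3(b), the complement of $S$ lies between the two sets $\{j:|z_j|<\lambda\pm1/\omega\}$. The sum of $\pi_j$ over either set has independent terms in $[0,1]$, and its mean is $(1+o(1))p(\lambda)|A|$ by Eq. (6). A second Chernoff bound completes the proof. □

### 4.4 Reducing the Path to Ramp Functions

The interactions between features, and the samples that cross the margin, can move the path by much more than the screening tolerance. The next lemma shows that these effects nearly lie in a subspace of dimension far below $k^{1/3}$.

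**Lemma 5.** *With probability $1-o(1)$, there are a subspace $V_0$ of dimension $\tilde O(k^{1/3}/\omega^5)$ and a matrix $T_F$ with $\|T_F^\top T_F-q^{-1}\mathrm{Id}\|=o(1)$ such that, for all $\lambda\in[\lambda_0,\lambda_1]$,*

$$\operatorname{dist}\Big(\alpha(\lambda)-T_F\big(\min(\lambda,\tau_j)\big)_{j\in W},\ V_0\Big)\le1/\omega.$$

*Proof.* Change the signs of the features in $W$ so that $z_j>0$. By Proposition 1(b),

$$f_j^\top\alpha=\min(\lambda,\gamma_j(\lambda))=:\min(\lambda,\tau_j)+e_j(\lambda).$$

Let $\chi=\alpha-D_Ir$. Then

$$\alpha=\alpha^\circ-D_IX(v-v^\circ)+\chi,\qquad G(v-v^\circ)=X^\top(\alpha^\circ-\alpha+\chi). \tag{11}$$

Put $T=D_IXG^{-1}=[T_B\ \ T_F]$. Since $T^\top T=G^{-1}$, Eq. (7) gives the claim about $T_F$. Eliminating $v$ from Eq. (11) yields

$$\alpha=(\alpha^\circ-TX^\top\alpha^\circ)+T_BB^\top\alpha+T_F(\min(\lambda,\tau_j))_j+E,$$

where $E=T_Fe+(\mathrm{Id}-TX^\top)\chi$. The first two terms lie in a fixed subspace of dimension at most $s+2$. It remains to approximate $E$.

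*Error on one interval.* Let $Q$ be a dyadic subinterval of $[\lambda_0,\lambda_1]$ of length $\Delta\ge1/k$. For a function $g$, let $\mathcal Rg$ be $g$ minus its chord over $Q$, evaluated at a given point of $Q$. Let $k_Q$ count the entry points within $1/n$ of $Q$. Let $n_Q$ count the samples for which $\tilde r_i$ vanishes somewhere in $Q$.

By Lemma 3, $\chi$ is supported on a set $M$ of samples with $|r_i^\circ|\lesssim h$. Thus $|M|\lesssim nh$ and $\|D_MX\|\lesssim\sqrt h$. A sample counted by $n_Q$ has $|\chi_i|\le|\tilde r_i|\lesssim h\Delta$ on $Q$. For any other sample, $\chi_i$ equals one of $0$, $r_i$, $-r_i$ throughout $Q$. Therefore

$$\|\mathcal R\chi\|\lesssim\sqrt h\,\|\mathcal Rv\|+h\Delta\sqrt{n_Q}.$$

A feature counted by $k_Q$ has $|e_j|\le|\gamma_j(\lambda)-\gamma_j(\tau_j)|\lesssim h\Delta$. By Eq. (10), an uncounted feature with $\tau_j$ to the right of $Q$ has $e_j=0$ on $Q$. The remaining features form a set $Z$ and have positive slack on $Q$. For them, $(\mathcal Rv)_Z=0$ and

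$$\mathcal Re_Z=F_Z^\top\mathcal R\alpha=-(G\,\mathcal Rv)_Z+F_Z^\top\mathcal R\chi.$$

The block diagonal matrix in Eq. (7) contributes nothing to $(G\,\mathcal Rv)_Z$. Hence

$$\|\mathcal Re\|\lesssim h\|\mathcal Rv\|+\|\mathcal R\chi\|+h\Delta\sqrt{k_Q}.$$

Finally, Eq. (11) and $\|B^\top\alpha\|\le\lambda\sqrt s$ give

$$\|\mathcal Rv\|\lesssim1+\Delta\sqrt{k_Q}+\|\mathcal Re\|+\|\mathcal R\chi\|.$$

Since $h$ is polynomially small, these three inequalities combine to

$$\|\mathcal RE\|^2\lesssim h+h\Delta^2k_Q+h^2\Delta^2n_Q. \tag{12}$$

*Counting intervals.* Call $Q$ bad if $\|\mathcal RE\|>1/\omega$ somewhere on it. Summed over the intervals of length $\Delta$, the counts satisfy $\sum k_Q\lesssim k$. By Lemma 3(b) and Eq. (9), they also satisfy $\mathbb E\sum n_Q\lesssim nh+\sqrt n/\Delta$. By Markov's inequality, with probability $1-o(1)$ the sum $\sum n_Q$ is at most $\omega$ times this bound at all $O(\ln n)$ scales. Eq. (12) then bounds the number of bad intervals of length $\Delta$ by

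$$\tilde O\big(\omega^3(hk\Delta^2+k\Delta/\sqrt n)\big).$$

This is less than $1$ when $\Delta<2/k$. Its sum over all scales $\Delta<\omega^5k^{-1/3}$ is $\tilde O(\omega^{13}hk^{1/3})$. There are only $\tilde O(k^{1/3}/\omega^5)$ longer dyadic intervals.

Repeatedly bisecting bad intervals therefore ends in a partition into $\tilde O(k^{1/3}/\omega^5)$ intervals, none of which is bad. Add the values of $E$ at their endpoints to the fixed subspace to obtain $V_0$. □

The width of a family of ramp functions can be computed by Ismagilov's averaging method [18].

**Lemma 6.** *Split an interval into $J$ blocks of length $\ell$. Give block $i$ a constant weight $a_i\ge0$ and a tolerance $\epsilon_i>0$. Consider subspaces of the weighted $L^2$ space that are within $\epsilon_i$ of the function $x\mapsto\min(\lambda,x)$ for every $i$ and every $\lambda$ in block $i$. Their least dimension is*

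$$\sum_i\ell\Big(\frac{a_i}{3\pi^4\epsilon_i^2}\Big)^{1/3}+O(J).$$

*Proof.* Denote the $i$th summand by $2N_i$. For $\lambda$ in block $i$, consider the function that vanishes outside the block and equals

$$\sum_{\nu\ge1}\frac{2\ell}{(2\pi\nu)^2}\cos\frac{2\pi\nu(x-\lambda)}{\ell}$$

inside it. On each block, its second derivative differs from that of $\min(\lambda,x)$ by a constant. The two functions therefore agree modulo the piecewise quadratics, which have dimension at most $3J$.

Divide the new function by $\epsilon_i$, so that the tolerance becomes $1$. In the orthonormal trigonometric basis of block $i$, its two coordinates at frequency $\nu$ are

$$\sqrt{3N_i^3}\;\nu^{-2}\big(\cos(2\pi\nu\lambda/\ell),\ \sin(2\pi\nu\lambda/\ell)\big).$$

Keeping the frequencies $\nu\le\lceil N_i\rceil$ leaves a squared error of at most $1$. This proves the upper bound.

For the lower bound, use only blocks with $N_i>1$, and put $n_i=\lceil N_i\rceil-1$. Choose block $i$ with probability $\varpi_i$ proportional to $n_i^4/N_i^3$, and choose $\lambda$ uniformly in it. The second-moment operator of the resulting random function is diagonal in the trigonometric basis, with eigenvalues proportional to $(n_i/\nu)^4$. Its $2\sum(n_i-1)$ largest eigenvalues are those with $\nu<n_i$. The mean squared distance to any subspace of this dimension is at least the sum of the other eigenvalues, which is

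$$\sum_i\varpi_i\sum_{\nu\ge n_i}\frac{3N_i^3}{\nu^4}\ \ge\ \sum_i\varpi_i\frac{N_i^3}{n_i^3}\ >\ 1.$$

Thus at least $2\sum N_i-O(J)$ dimensions are necessary. □

### 4.5 Results

**Theorem 3.** *In the setting of Section 4.1, let $\eta/4\le\delta\le2$. With probability $1-o(1)$,*

$$d(\delta)=(1+o(1))\,\delta^{-2/3}d^\star.$$

*Moreover, $k^{1/3}\lesssim d^\star\lesssim k^{1/3}$. If there are no weak features, then*

$$d^\star=(1+o(1))\Big(\frac{9k}{4\pi^4q\ln^2(m/k)}\Big)^{1/3}.$$

*Proof.* The part of Eq. (1) beyond $\lambda_1$ is negligible. Hölder's inequality gives $d^\star\lesssim k^{1/3}$. Eq. (6) gives $p\lesssim k$ on $[\lambda_0,\lambda_1]$, so $p^{1/3}\gtrsim p/k^{2/3}$ and $d^\star\gtrsim k^{1/3}$. Changes of $\tilde O(k^{1/3}/\omega)$ in the dimension can therefore be ignored. Approximating $\theta$ within $\delta$ is the same as approximating $\alpha$ within $\delta\lambda$.

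*The range $\lambda\ge\lambda_1$.* By Lemma 2 with $\lambda_*=\lambda_1$, the path $\alpha$ is $\tilde O(1)$-Lipschitz up to $\sqrt n/(2\omega)$. Its values on a geometric grid of $\tilde O(1)$ points suffice there. Beyond that point, Proposition 1 shows that $\theta$ has length $\tilde O(\omega)$. The whole range needs only $\tilde O(\omega)$ dimensions.

*The range $[\lambda_0,\lambda_1]$.* By Lemma 5, it suffices, for both bounds, to treat the curve $(\min(\lambda,\tau_j))_{j\in W}$ with tolerance $(1+o(1))\sqrt q\,\delta\lambda$. The coordinates with $\tau_j=\lambda_0$ are constant and account for at most one dimension.

Split the range into $\lceil\omega\rceil$ equal blocks, and split these into equal cells of a length $\Delta_0$ allowed by Lemma 4. Let $\hat p$ be the number of entry points in a cell divided by $\Delta_0$. Round each $\tau_j$ up to the end of its cell. This moves the curve by $\tilde O(\sqrt k\,\Delta_0)=\tilde O(k^{-1/6})$. The rounded curve is isometric to the family $x\mapsto\min(\lambda,\bar x)$ in $L^2(\hat p\,dx)$, where $\bar x$ is $x$ rounded in the same way. Replacing $\bar x$ by $x$ costs another $\tilde O(k^{-1/6})$. Both errors are $o(\delta)$.

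On each block, $p$ and $\lambda$ are constant up to a factor $1+o(1)$. Lemma 4 gives $\hat p=(1+o(1))p+\tilde O(k^{2/3})$. The required dimension is monotone in the weight. Applying Lemma 6 to blockwise upper and lower bounds for $\hat p$ shows that it equals

$$(1+o(1))\,\delta^{-2/3}d^\star+\tilde O(k^{2/9}+\omega).$$

This proves the first claim.

Without weak features, let $t=\lambda_0/\sigma$ and let $\varphi$ be the standard normal density. Then $2m\varphi(t)\sim kt$ and $t^2\sim2\ln(m/k)$, so

$$d^\star=\int_t^\infty\Big(\frac{2m\varphi(x)}{3\pi^4qx^2}\Big)^{1/3}dx\ \sim\ \frac3t\Big(\frac{k}{3\pi^4qt}\Big)^{1/3}=\Big(\frac{9k}{\pi^4qt^4}\Big)^{1/3}.\qquad\square$$

The main result now follows.

**Theorem 4.** *In the setting of Section 4.1, fix $\varepsilon\in(0,1)$. Each of the following holds with probability $1-o(1)$.*

*(a) Algorithm 1, run with accuracy $\varepsilon/2$, safely screens the whole path with at most $(1+\varepsilon)\,m\,d^\star$ probes and retains $\tilde O(k)$ features.*

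*(b) Any given safe procedure probes every noise feature that it discards at least $(1-\varepsilon)\,d^\star$ times.*

*Proof.* Insert Theorem 3 into Theorems 1 and 2. Here $d(\eta/4)\lesssim d^\star$, and $\bar k\lesssim k$ because w.o.p. only strong features and features in $W$ are ever active. Lemma 2 shows this up to $\lambda=1/(2\omega h)$, and its version with $\lambda_*=\lambda_1$ extends it to $\sqrt n/(2\omega)$. For larger $\lambda$ it follows from Eq. (2), applied to $\theta^{(j)}$ on a fine grid, and $\|\theta^{(j)}\|\le2\omega$. □

Theorem 4 describes a sharp transition at $d^\star$ passes. It also measures the cost of certainty. Stage 1 alone is correct on every data set except with negligible probability, and here it needs only $\tilde O(1)$ passes.

The last result bounds the step length of sequential rules. A *simple region* $\mathcal K$ is the intersection of a ball with a bounded number of half-spaces and, optionally, the nonnegative orthant. It discards $f$ if $\max_{\theta\in\mathcal K}|f^\top\theta|<1$.

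**Theorem 5.** *In the setting of Section 4.1, there is a constant $C$ for which the following holds w.o.p. Let $\lambda,\lambda'\in[\lambda_0,\lambda_1]$ satisfy $|\lambda-\lambda'|\ge(\ln n)^C/\sqrt n$. Then every simple region that contains $\theta(\lambda)$ and $\theta(\lambda')$ discards only $\tilde O(m/\sqrt n)$ features.*

*Proof.* By Eq. (8), $\|\theta(\lambda)-\theta(\lambda')\|\gtrsim\sqrt n\,|\lambda-\lambda'|$. Let $\bar\theta$ be the midpoint of these two points, and let $o$ be the center of the ball.

By (R1) and (R2), the set $\{i:\alpha_i^\circ\ge\sigma/2\}$ has size $\gtrsim n$. By Eq. (8), removing $\tilde O(k)$ of its elements leaves a set $I'$ on which $\bar\theta_i\gtrsim1$. W.o.p., every Gaussian feature has $\|f_j\|_\infty\lesssim n^{-1/2}$ and norm $\gtrsim1$ on the original set. Hence $\|D_{I'}f_j\|\gtrsim1$.

Let $U$ be spanned by the restrictions to $I'$ of $o-\bar\theta$ and of the normals of the half-spaces. The matrix of Gaussian features has squared norm $\tilde O(m/n)$. So all but $\tilde O(m/\sqrt n)$ of them satisfy $\|P_Uf_j\|\le n^{-1/4}$.

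For such a feature, let $x$ be the multiple of $D_{I'}f_j-P_Uf_j$ with $f_j^\top x=1$. Then $\|x\|\lesssim1$ and $\|x\|_\infty\lesssim n^{-1/4}$. The points $\bar\theta\pm x$ lie in the orthant and in the half-spaces. For large $C$, also $\|x\|\le\frac12\|\theta(\lambda)-\theta(\lambda')\|$. Since $x\perp o-\bar\theta$, the parallelogram law places both points in the ball. One of them has $|f_j^\top\theta|\ge1$, so the feature is not discarded. □

The region of [1] contains both the previous and the next dual solution. To discard a constant fraction of the features at every step, that rule must therefore make $\gtrsim\sqrt n$ passes while crossing $[\lambda_0,\lambda_1]$. The same holds for any sequential ball or dome with this property.

## 5 Conclusion

This paper determines the cost of safely screening a regularization path of the L₁-regularized L₂-SVM when most features are Gaussian noise. The cost is governed by the Kolmogorov width of the dual path, and it follows a cube-root law with an explicit constant. Subspace screening attains this cost and is safe on all data.

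The results are asymptotic. The logarithmic factors in Stage 1 were not optimized, and no experiments are reported. The lower bound concerns access by inner products, and the cost excludes the work of the solver on the retained features. Theorems 1 and 2 hold for any number of active features, whereas the width has been evaluated only for $n^c\le k\le n^{1-c}$. Its value for correlated features, or for $k$ proportional to $n$, remains open.
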